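\documentclass{article}
\usepackage{mdframed,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{Stable by Domination: A Short Proof for Betweenness Games with Vanishing Link Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the network formation game in which all agents maximize their betweenness centrality and pay the same cost for each link. Istrate and Bonchi\c{s} characterized the networks that are pairwise stable for all sufficiently small positive costs. We give a shorter, self-contained proof of their theorem:
\begin{itemize}
\item[-] A network is stable in this sense exactly when its edges are the pairs of nodes in which neither node dominates the other. We prove this directly, by one comparison of distances and one extremal choice.
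\item[-] The connectivity, diameter and degree conditions, which the original proof has to establish first, follow afterwards in a few lines.
\end{itemize}
We also describe these networks by rooted forests, and correct the same authors' characterization for mixtures of monotone centralities.
\end{abstract}

\section{Introduction}

A node of a social network profits from standing between other nodes, and \emph{betweenness centrality} \cite{freeman} is the standard measure of this advantage. When every agent seeks it, the links that form are decided by incentives. Istrate and Bonchi\c{s} \cite{ib} studied this competition, for betweenness and other centralities, in a version of the Jackson--Wolinsky model \cite{jw} where links are very cheap.

Our subject is their characterization of the stable networks for betweenness \cite[Theorem~6]{ib}. Apart from isolated nodes, such a network has at most one component. This component has diameter two and minimum degree at least two, and two of its nodes are adjacent exactly when neither dominates the other. The original proof treats bridges and other edges separately, and establishes the first three properties one at a time. It then uses the diameter bound to inspect shortest paths and reach domination. This raises two questions:

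\begin{mdframed}
\begin{itemize}
\item[1.] Can stability be tied to domination directly, with no prior knowledge of the shape of the network?
\item[2.] Which networks satisfy the domination condition?
\end{itemize}
\end{mdframed}

\textbf{Our main contribution is a direct proof of the full theorem} (Theorem~\ref{main}). An agent $i$ gains from a link to $j$ whenever it has a neighbor that is not adjacent to $j$ and is no farther from $j$ than $i$ is (Lemma~\ref{gain}). Among the nonadjacent pairs in which neither node dominates the other, take one at maximum distance. Both of its nodes pass this test, so a stable network has no such pair. The same test proves the converse.

Two by-products are not needed for this proof. Corollary~\ref{forest} answers the second question. Theorem~\ref{mono} corrects the core-periphery theorem of \cite{ib}. We do not revisit the results of \cite{ib} on degree homophily, eccentricity, truncation or learning.

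\section{Preliminaries}

A \emph{network} $g$ is a simple undirected graph on a fixed finite set $V$ of agents. For distinct $i,j$, the networks $g+ij$ and $g-ij$ agree with $g$ on all other pairs, and respectively contain and omit the edge $ij$. We write $N(i)$ for the set of neighbors of $i$, and $d_g(i,j)$ for distance, which is $\infty$ between different components. A \emph{geodesic} is a shortest path.

\begin{definition}
For distinct $s,t\neq i$, the \emph{share of $i$ in $\{s,t\}$} is the fraction of $s$--$t$ geodesics that pass through $i$. It is $0$ if there is no $s$--$t$ path. The \emph{betweenness} of $i$ is the sum of its shares.
\end{definition}

\begin{definition}
For distinct $i,j$, a \emph{witness for $i$ against $j$} is a neighbor $k\neq j$ of $i$ that is not adjacent to $j$. If there is none, that is, if $N(i)\subseteq N(j)\cup\{j\}$, then $j$ \emph{dominates} $i$ \cite{fh}. Two nodes are \emph{comparable} if one dominates the other, and \emph{incomparable} otherwise.
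\end{definition}

Witnesses for $i$ against $j$ do not depend on whether $ij$ is an edge.

\section{Model and Stability Criterion}

We use the model of \cite{ib}. Agent $i$ has a centrality $C_i$ and utility
\[
u_i(g)=C_i(g)-c\cdot \deg(i),
\]
where $c>0$ is the link cost. In the \emph{betweenness game}, every $C_i$ is the betweenness of $i$.

\begin{definition}
Adding an edge is an \emph{improving move} if it raises the utility of one endpoint and does not lower that of the other. Deleting an edge is an improving move if it raises the utility of some endpoint. A network is an \emph{asymptotically pairwise stable network} (APSN) if, for all sufficiently small $c>0$, it admits no improving move.
\end{definition}

Say that $i$ \textbf{wants} $ij$ if $C_i(g+ij)>C_i(g-ij)$. This notion removes the cost from the problem.

\begin{lemma}\label{want}
A network is an APSN iff its edges are exactly the pairs wanted by both endpoints.
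\end{lemma}
\begin{proof}
The edge $ij$ is worth $C_i(g+ij)-C_i(g-ij)-c$ to $i$. For all small $c>0$, this is positive if $i$ wants $ij$ and negative otherwise. As there are finitely many pairs, one bound on $c$ serves for all. So an addition is improving iff both endpoints want the edge, and a deletion is improving iff some endpoint does not.
\end{proof}

\section{Domination and Stability in the Betweenness Game}

The next lemma contains everything we need to know about betweenness.

\begin{lemma}\label{gain}
In the betweenness game, let $i\neq j$ and $h=g-ij$.
\begin{itemize}
\item[a).] If $j$ dominates $i$, then $i$ does not want $ij$.
\item[b).] If some witness $k$ for $i$ against $j$ satisfies $d_h(k,j)\leq d_h(i,j)$ (infinite values allowed), then $i$ wants $ij$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s,t\neq i$ be distinct nodes joined by a path in $h+ij$. All other pairs give $i$ share $0$ in both $h$ and $h+ij$.

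a). An $s$--$t$ path that uses $ij$ contains a segment $k,i,j$, which the edge $kj$ shortens. So all $s$--$t$ geodesics of $h+ij$ lie in $h$, and the two networks have the same $s$--$t$ geodesics. No share changes.

b). Adding $ij$ does not lower the share of $i$ in $\{s,t\}$. This is clear if the new share is $1$. Otherwise some geodesic of $h+ij$ avoids $i$, so the distance from $s$ to $t$ is unchanged. Then all old geodesics survive, and all new ones pass through $i$.

The share in $\{k,j\}$ strictly rises. In $h$ it is $0$, because a geodesic from $k$ to $j$ through $i$ would give $d_h(i,j)<d_h(k,j)$. In $h+ij$ it is positive, because $k,i,j$ is a geodesic.
\end{proof}

We can now prove the characterization. The equivalence of (a) and (c) is Theorem~6 of \cite{ib}.

\begin{theorem}\label{main}
For a network $g$ in the betweenness game, the following are equivalent:
\begin{itemize}
\item[a).] $g$ is an APSN.
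\item[b).] Any two distinct nodes are adjacent iff they are incomparable.
\item[c).] $g$ consists of isolated nodes and at most one further component. That component has diameter $2$ and minimum degree at least $2$, and two of its nodes are adjacent iff they are incomparable.
\end{itemize}
\end{theorem}
\begin{proof}
Given an incomparable pair $i,j$, let $k$ be a witness for $i$ against $j$, and $l$ a witness for $j$ against $i$. These four nodes are distinct, and
\[
ik,\ jl\in g,\qquad kj,\ li\notin g.
\]

\textbf{(a)$\Rightarrow$(b).} By Lemmas~\ref{want} and~\ref{gain}(a), adjacent nodes are incomparable. Suppose some nonadjacent pair $i,j$ is also incomparable, and choose it with $d_g(i,j)$ \textbf{as large as possible}, allowing $\infty$. If $kl\in g$, then $d_g(k,j)=2\leq d_g(i,j)$. If $kl\notin g$, then $k,j$ is another nonadjacent incomparable pair, with witnesses $i$ and $l$, so $d_g(k,j)\leq d_g(i,j)$ by our choice. In either case $i$ wants $ij$, by Lemma~\ref{gain}(b). By symmetry so does $j$, contradicting Lemma~\ref{want}.

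\textbf{(b)$\Rightarrow$(a).} If $ij\notin g$, one endpoint is dominated by the other, and does not want $ij$ by Lemma~\ref{gain}(a). Let $ij\in g$, so that $i,j$ are incomparable. Then $k,l$ are incomparable too, with witnesses $i$ and $j$. Hence $kl\in g$, and in $h=g-ij$ we have
\[
d_h(k,j)=d_h(l,i)=2\leq d_h(i,j).
\]
Both endpoints want $ij$ by Lemma~\ref{gain}(b), and Lemma~\ref{want} gives (a).

\textbf{(b)$\Leftrightarrow$(c).} Assume (b). Two nonadjacent, nonisolated nodes have nested nonempty neighborhoods, hence a common neighbor. So the nonisolated nodes, if any, form one component of diameter at most $2$. For any edge $ij$, the witness $k$ is a second neighbor of $i$ and lies at distance $2$ from $j$. This gives (c). Conversely, (c) implies (b) because an isolated node is dominated by every other node.
\end{proof}

\begin{observation}
The edge $kl$ also supplies a step missing from the sufficiency proof in \cite{ib}. There, deleting $ij$ is said to lower the betweenness of $i$ because the geodesic $k,i,j$ disappears. But longer geodesics through $i$ might replace it. Take a triangle $i,j,x$ with a pendant node $k$ attached to $i$. The diameter is $2$, yet $i$ has betweenness $2$ with or without $ij$. Under condition (b), the path $k,l,j$ rules this out.
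\end{observation}

Condition (b) can be solved explicitly. For a rooted forest $F$ on $V$, let $g_F$ be the network joining two nodes iff neither is an ancestor of the other. We count distinct roots as siblings. The proof of the following is in the Appendix.

\begin{corollary}\label{forest}
The APSN of the betweenness game are exactly the networks $g_F$ for which no leaf of $F$ has a sibling.
\end{corollary}

Two chains with $a,b\geq 2$ nodes give $K_{a,b}$. The ten-node example found by computer in \cite[Figure~3]{ib} comes from the chain $1,7,9$ together with a root $10$ carrying the chains $3,5$ and $2,4,6,8$.

\section{APSN for Monotone Agents, Revisited}

Lemma~\ref{want} also settles the mixtures of monotone centralities in \cite{ib}. There, each agent $i$ has one of four types, according to the effect on $C_i$ of adding a missing edge $ij$:
\begin{itemize}
\item[-] For type $1$ it always rises, and for type $1'$ it always falls.
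\item[-] For type $2$ it rises iff $i,j$ were in the same component.
\item[-] For type $2'$ it rises iff $i,j$ were in different components.
\end{itemize}

\begin{theorem}\label{mono}
If every agent has one of these types, a network is an APSN iff:
\begin{itemize}
\item[a).] Agents of type $1'$ are isolated, all edges at agents of type $2'$ are bridges, and no edge at an agent of type $2$ is a bridge.
\item[b).] At most one component contains agents of type $1$ or $2'$.
\item[c).] In each component, the agents of types $1$ and $2$ form a clique.
\end{itemize}
\end{theorem}
\begin{proof}
Condition (a) says that every edge is wanted by both endpoints. Conditions (b) and (c) say that no missing edge is wanted by both, between components and within a component respectively. Apply Lemma~\ref{want}.
\end{proof}

Theorem~3 of \cite{ib} requires agents of type $2'$ to be pendant, and allows any clique of type $2$ agents as a separate component. Both points need correction. A three-node path with types $1,2',2'$ in this order is an APSN (take degree and component size as the centralities). A component consisting of two agents of type $2$ is never stable, since its edge is a bridge.

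\section{Related Literature}

Pairwise stability is due to Jackson and Wolinsky \cite{jw}. The notion of APSN and the characterization in Theorem~\ref{main} are due to Istrate and Bonchi\c{s} \cite{ib}, whose proof is the only earlier one we know. Lemma~\ref{gain} keeps three of their ideas: the shortcut provided by domination, the fact that a new link lowers no share of its endpoints (from their Lemma~2), and the attention to the pair $\{k,j\}$. We add the distance test, the observation that witnesses produce further incomparable pairs, and the extremal choice. Together these replace their separate arguments about bridges, components, diameter and pendant nodes.

Buechel and Buskens \cite{bb} had earlier studied network formation by agents who value betweenness, closeness, or both. Related models of brokerage appear in \cite{gv,bv}. The effect of one new link on the betweenness of its endpoints is examined in \cite{bfv,bdfv}. A recent model with sponsored links and walk-based centrality is \cite{achr}.

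The complements of the networks $g_F$ are the trivially perfect graphs of Wolk \cite{wolk} and Golumbic \cite{golumbic}. The forest representation behind Corollary~\ref{forest} is their classical one, in complemented form.

\section{Conclusions and Possible Extensions}

For small link costs, stability in the betweenness game is a matter of domination alone, and this can be shown without first determining the shape of the network. Two directions suggest themselves.

\noindent\textbf{Heterogeneous brokers:} Theorem~\ref{main} uses betweenness only through Lemma~\ref{gain}. It therefore holds for any mixture of centralities satisfying that lemma, for instance when each agent weights its shares by its own fixed positive coefficients. It would be interesting to mix such agents with monotone ones.

\noindent\textbf{Costs that do not vanish:} At a fixed cost the size of a gain matters as well as its sign. We leave open which of the networks in Corollary~\ref{forest} remain stable at a given cost.

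\section*{Appendix: Deferred Proof}

\subsection*{Proof of Corollary~\ref{forest}}

By Theorem~\ref{main}(b), it suffices to prove two claims.

\medskip
\noindent\textbf{All nonadjacent pairs of $g$ are comparable iff $g=g_F$ for some $F$.}
In $g_F$, if $i$ is an ancestor of $j$, then every ancestor or descendant of $j$ other than $i$ is an ancestor or descendant of $i$. Hence $N(i)\subseteq N(j)$.

Conversely, suppose all nonadjacent pairs of $g$ are comparable. List the nodes by nondecreasing degree, and put $i\prec j$ if $i$ is listed before $j$ and $N(i)\subseteq N(j)$. This is a strict partial order, and it relates exactly the nonadjacent pairs. Two predecessors $i,i'$ of a node $j$ are nonadjacent, since otherwise $i'\in N(i)\subseteq N(j)$. So the predecessors of each node form a chain. Thus $\prec$ is the ancestor relation of a rooted forest $F$, and $g=g_F$.

\medskip
\noindent\textbf{Some adjacent pair of $g_F$ is comparable iff some leaf has a sibling.}
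Let a leaf $j$ have a sibling $i$. They are adjacent. The nodes other than $j$ that are not adjacent to $j$ are its ancestors, and these are also ancestors of $i$. So $j$ dominates $i$.

Conversely, let $ij\in g_F$ with $j$ dominating $i$. A child of $j$ would be a witness for $i$ against $j$, so $j$ is a leaf. If $j$ is a root, the root of the tree containing $i$ is a sibling of $j$. Otherwise let $p$ be the parent of $j$. It is not adjacent to $j$, hence not to $i$. Nor is it a descendant of $i$, because $j$ is not. So $p$ is an ancestor of $i$, and the child of $p$ on the path to $i$ is a sibling of $j$. \qed

\end{document}
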